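# Resolving Simultaneous, Inelastic, Frictional Impacts without a Pointed Friction Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

In tight insertions and rigid fixtures, contact forces can cancel one another, so that the friction cone is not pointed. The termination theorems for the set-valued impact model of Halm and Posa exclude such jamming. We analyze one inelastic impact event in their model, for any finite set of contacts and any friction coefficients. Along every solution, the normal impulse delivered to contacts that are not at rest is at most an explicit multiple of the pre-impact speed. This bound implies the earlier termination theorems, and it shows that every impact can be resolved with linearly bounded impulse. Moreover, every solution has linearly bounded duration once redundant forces are removed. This second result holds for planar or linearized friction, and for exact Coulomb cones at all but finitely many common scalings of the friction coefficients. Examples show that exceptional scalings occur, and that the best constant can grow exponentially with the dimension. We also prove that the complementarity-based simulator of Halm and Posa terminates almost surely without pointedness, with a factorial tail bound. Finally, we give a convergent deterministic approximation of the outcomes reachable within a given impulse budget, with explicit cost and an explicit one-sided error bound.

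## 1 Introduction

When several contacts between nearly rigid bodies are loaded at once, the resulting motion depends on the order in which they accumulate impulse. A robot rarely has the information needed to predict that order. Following a proposal of Posa et al. (2016), Halm and Posa (2019, 2021) therefore let all contacts run the impact process of Routh (1891) at arbitrary relative rates. The result is a differential inclusion (DI) whose independent variable is the total normal impulse.

Such a model is useful only if its impacts end. The central theorem of Halm and Posa (2021) says that they do, after an impulse proportional to the pre-impact speed, provided that the friction cone is *pointed*. Their earlier version (Halm and Posa 2019, Theorem 8) assumes that admissible forces cannot cancel at any colliding velocity. Both hypotheses exclude jamming, as when a peg held between two walls strikes the bottom of its hole. Pointedness is also assumed in their analysis of a simulator based on linear complementarity problems (LCPs), and they observe that the simulator has no termination guarantee without it. The same hypothesis underlies the existence theory of Stewart (1998).

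Other termination results concern more restrictive impact laws. Seghete and Murphey (2014) treat two contacts, and Vouga et al. (2017) characterize termination for a class of energy-conserving algorithms. The closest results that allow arbitrary contact geometry come from the study of projection methods. Güntürk and Thao (2023) proved that relaxed projections onto finitely many subspaces of a Euclidean space trace a path of finite length, in whatever order they are applied. Bauschke and Tung (2026) extended this to polyhedral cones. A frictionless inelastic impact is a projection onto a half-space, so these theorems cover sequences of frictionless impacts. Frictional impacts are not orthogonal projections, however, and in the DI they also overlap.

We remove the assumption on the friction cone. Under jamming, a solution can spend unlimited impulse on contacts that do not move, so its raw duration cannot be bounded. We show that all the remaining impulse is bounded. The proof uses a Lyapunov function that decreases at a fixed rate whenever a moving contact is loaded, however slowly that contact moves. Our contributions are as follows.

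- In Section 3, we bound the impulse delivered to moving contacts, and the length of the velocity path, for every system and every solution (Theorem 1). The constant is explicit, and both earlier termination theorems follow (Corollary 1). For polyhedral or noncritical friction, we bound the whole duration after redundant forces are removed (Theorem 2). Proposition 2 shows that this restriction cannot be dropped and that an exponential constant is unavoidable.
- In Section 4, we prove that the LCP simulator terminates almost surely without pointedness, whichever solutions its solver returns (Theorem 3). We then approximate the outcomes of the DI within a given impulse budget, assuming neither pointedness nor uniqueness (Theorem 4). Under the hypothesis of Theorem 2, a linear budget captures every outcome.

All results concern one inelastic impact event at a fixed configuration.

## 2 Background

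We first collect some standard tools. We then describe the impact model and the guarantees known for it.

### 2.1 Mathematical Foundations

Norms are Euclidean, $\operatorname{co}$ is the convex hull, and $P_U$ is the orthogonal projection onto a subspace $U$. We use the following facts.

- **(F1)** A bounded set-valued map $F$ on $\mathbb R^d$ with closed graph is upper semicontinuous. If its values are also non-empty and convex, then $\dot x\in F(x)$ has a solution on $[0,\infty)$ from every initial point (Aubin and Cellina 1984), and $F$ has a fixed point (Kakutani 1941).
- **(F2)** The derivative of an absolutely continuous function vanishes almost everywhere (a.e.) on its zero set.
- **(F3)** Let $\Phi$ be finite and convex, and let $v$ and $\Phi\circ v$ be differentiable at $s$. Then $(\Phi\circ v)'(s)=\xi\cdot\dot v(s)$ for every subgradient $\xi\in\partial\Phi(v(s))$. To see this, apply the subgradient inequality on both sides of $s$.

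### 2.2 Rigid-Body Impacts with Friction

#### 2.2.1 Contact forces

Fix a configuration with $m\ge1$ active contacts. Choose velocity coordinates $v\in\mathbb R^d$ in which the mass matrix is the identity, so that the kinetic energy is $\frac12\|v\|^2$.

Contact $i$ has normal velocity $n_i\cdot v$, where $n_i\neq0$, tangential velocity $T_iv$, and friction coefficient $\mu_i\ge0$. Its friction law is given by a compact convex set $B_i$ with the origin in its interior. The unit disc gives Coulomb friction, the interval $[-1,1]$ gives planar friction, and a polygon gives linearized friction. We call these data a *system*.

Per unit of normal force, the admissible generalized forces and the maximally dissipative ones are

$$
G_i=n_i-\mu_iT_i^{\mathsf T}B_i,\qquad F_i(v)=\arg\min_{f\in G_i}f\cdot v .
$$

Thus $F_i=-\partial g_i$ for the convex function

$$
g_i(v)=-n_i\cdot v+\mu_i\max_{u\in B_i}u\cdot T_iv .
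$$

Let $V_i=\operatorname{span}G_i=\mathbb Rn_i+\operatorname{range}(\mu_iT_i^{\mathsf T})$, and write $P_i=P_{V_i}$. Contact $i$ is *at rest* if $P_iv=0$, and *moving* otherwise. A contact is therefore at rest when its normal velocity vanishes and, if it has friction, so does its tangential velocity. In that case $F_i(v)=G_i$.

#### 2.2.2 The simultaneous impact model

The set of *colliding* velocities is $\mathcal C=\{v: n_i\cdot v<0\text{ for some }i\}$. The model of Halm and Posa is

$$
\dot v\in D(v)=\operatorname{co}\bigcup_{i:\;n_i\cdot v\le0}F_i(v). \tag{1}
$$

The map $D$ is bounded and has closed graph. It is empty outside the closure of $\mathcal C$; the artificial extension that Halm and Posa define there is not used during an impact.

A *trajectory* is an absolutely continuous function on $[0,s_f]$ or $[0,\infty)$ that satisfies (1) a.e. Its duration is the total normal impulse. By the measurable selection lemma of Filippov (1962), each trajectory has a *schedule*: measurable functions $\lambda_i\ge0$ and $f_i\in F_i(v)$ such that, a.e.,

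$$
\dot v=\sum_i\lambda_if_i,\qquad \sum_i\lambda_i=1,\qquad \lambda_i\,(n_i\cdot v)\le0 .
$$

#### 2.2.3 Known termination guarantees

A *self-stress* with non-empty support $I$ is a relation $\sum_{i\in I}\alpha_if_i=0$ with $\alpha_i>0$ and $f_i\in G_i$. The pointedness assumption of Halm and Posa says that no self-stress exists.

**Proposition 1 (Halm and Posa 2019, 2021).** *Consider Coulomb friction. If the friction cone is pointed, there is a constant $c$ such that every trajectory has duration at most $c\|v(0)\|$. If only $0\notin D(v)$ for all $v\in\mathcal C$, the same holds for trajectories that remain in $\mathcal C$.*

Their proofs are compactness arguments and do not give a value of $c$.

## 3 Simultaneous Impacts under Jamming

We begin with two examples that show what a general theorem can assert. We then construct a Lyapunov function and state its consequences.

### 3.1 Motivating Examples

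A planar particle held between two frictionless walls strikes a frictionless floor. The normals are $(1,0)$, $(-1,0)$ and $(0,1)$, and $v(0)=(0,-1)$. Loading the walls equally gives the constant trajectory, which collides forever. The conclusion of Proposition 1 is thus false for this system. All of the wasted impulse, however, goes to contacts at rest.

Next, let the same particle strike a frictionless wedge with normals $(\pm\cos\alpha,\sin\alpha)$, for small $\alpha>0$. Every trajectory has $\dot v_2=\sin\alpha$, and every non-colliding velocity has $v_2\ge0$. The impact therefore needs an impulse of at least $1/\sin\alpha$. Any bound must depend on the angles between the contacts.

The first example suggests the following quantity.

**Definition 1.** The *working rate* of a schedule is

$$
w(s)=\sum_{i:\;P_iv(s)\ne0}\lambda_i(s),
$$

and its *working impulse* is $\int w\,ds$.

### 3.2 Lyapunov Function Construction

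Two constants describe the individual contacts:

$$
a=\min_i\ \min_{v\in V_i,\ \|v\|=1}\Big(|n_i\cdot v|+\mu_i\max_{u\in B_i}u\cdot T_iv\Big),\qquad b=\max_i\max_{f\in G_i}\|f\| .
$$

The expression in parentheses depends only on $P_iv$, and it vanishes only when $P_iv=0$. Hence $a>0$, and

$$
n_i\cdot v\le0,\quad f\in F_i(v)\quad\Longrightarrow\quad f\cdot v\le-a\|P_iv\| . \tag{2}
$$

In particular, $a\le b$.

Two further constants describe how the contacts are arranged. Let $\mathcal L$ be the finite family of all sums of the spaces $V_i$, including $\{0\}$. For $W\in\mathcal L$, let $\ell(W)$ be the greatest number of strict inclusions in a chain from $\{0\}$ to $W$ within $\mathcal L$. Set

$$
r=\ell\Big(\sum_iV_i\Big)\le\min(m,d),
$$

$$
\theta=\min\big\{\|P_iz\|:\ 1\le i\le m,\ U\in\mathcal L,\ z\in(U+V_i)\cap U^\perp,\ \|z\|=1\big\}.
$$

A vector of $U+V_i$ that is orthogonal to both $U$ and $V_i$ is zero. Therefore $0<\theta\le1$ for every system, including systems with redundant or exactly opposed contacts. Finally, define

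$$
K=\frac{40\,b}{a\,\theta},\qquad \kappa=\frac{K^r}{b}. \tag{3}
$$

Kinetic energy is a weak Lyapunov function for (1), because the rate in (2) tends to zero as a contact slows down. The following function does not have this defect.

**Lemma 1 (Uniform Descent (Appendix B.1)).** *Every system has a seminorm $\Phi\le K^r\|\cdot\|$ with the following property. For each $v$ there is a single $\xi\in\partial\Phi(v)$ such that, for all $i$ with $n_i\cdot v\le0$ and all $f\in F_i(v)$,*

$$
\xi\cdot f=0\ \text{ if contact } i \text{ is at rest},\qquad \xi\cdot f\le-b\ \text{ if contact } i \text{ is moving}. \tag{4}
$$

The function $\Phi$ is a weighted maximum of distances to the subspaces in $\mathcal L$. We borrow this device from the constructions of Graf (1990) and Yafaev (1993) in many-body scattering. Here the maximizing subspace collects the slow contacts, and all other contacts decrease the distance to it at a definite rate. To each branch of the maximum we add a smaller function of the same kind, which handles the slow contacts recursively.

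### 3.3 Properties

#### 3.3.1 Bounded working impulse

Our main theorem makes no assumption on the friction cone, the rank of the contact Jacobian, or the size of the friction coefficients.

**Theorem 1 (Working Impulse (Appendix B.2)).** *For every system, every trajectory and every schedule,*

$$
\int w\,ds\le\kappa\|v(0)\|,\qquad\text{and}\qquad \|\dot v\|\le b\,w\ \text{ a.e.}
$$

*In particular, the velocity path has length at most $K^r\|v(0)\|$, and every trajectory on $[0,\infty)$ converges.*

One way to resolve an impact is to treat the contacts one at a time. Given a sequence of indices, the *sequential Routh process* takes each index $i$ in turn. If $n_i\cdot v<0$, it follows $\dot v\in F_i(v)$ until $n_i\cdot v=0$; otherwise it does nothing.

**Corollary 1 (Termination (Appendix B.3)).** *For every system, the following hold.*

1. *A trajectory with $w\ge\eta>0$ a.e. has duration at most $\kappa\|v(0)\|/\eta$.*
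2. *If every index occurs infinitely often, the sequential Routh process from $v_0$ converges to a non-colliding velocity, with total normal impulse at most $\kappa\|v_0\|$. Every impact is thus resolved by some trajectory of at most this duration.*
3. *Under either hypothesis of Proposition 1, the trajectories considered there satisfy $w\ge\eta$ a.e., for some $\eta>0$ depending only on the system.*

Parts 1 and 3 recover Proposition 1.

#### 3.3.2 Linear impact termination

Resting contacts may carry necessary forces as well as redundant ones, since they must be held at rest while other contacts are loaded. We now bound the necessary part.

**Definition 2.** A trajectory is *reduced* if, for a.e. $s$, there is no $\rho\in[0,1)$ with $\dot v(s)\in\rho D(v(s))$.

A reduced trajectory thus uses the least total normal force that produces its derivative.

**Definition 3.** A system is *polyhedral* if every $G_i$ is a polytope. It is *noncritical* if each support of a self-stress still supports a self-stress after all the $\mu_i$ are multiplied by some $t\in(0,1)$. It is *regular* if it is polyhedral or noncritical.

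Frictionless, planar and linearized systems are polyhedral, and pointed systems are noncritical. Moreover, for any geometry, the system with coefficients $t\mu_1,\dots,t\mu_m$ is noncritical for all but at most $2^m-1$ values of $t>0$. Indeed, each $G_i$ grows with $t$. The values of $t$ at which a given set supports a self-stress therefore form a half-line or the empty set, and only the least point of such a half-line can be critical.

**Lemma 2 (Bounded Force Representation (Appendix B.4)).** *Every regular system has a constant $H$ with the following property. For any set $R$ of contacts, each vector $q=\sum_{i\in R}\alpha_if_i$ with $\alpha_i\ge0$ and $f_i\in G_i$ has a representation of the same form with $\sum_{i\in R}\alpha_i\le H\|q\|$.*

This is an error bound of the kind introduced by Hoffman (1952). For polyhedral systems, the proof gives a formula for $H$.

**Theorem 2 (Linear Termination under Jamming (Appendix B.5)).** *Consider a regular system, and let $\kappa^*=(1+bH)\kappa$.*

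1. *Every reduced trajectory has duration at most $\kappa^*\|v(0)\|$.*
2. *Every trajectory has the form $v=\tilde v\circ\tau$, where $\tilde v$ is a reduced trajectory and $\tau$ is continuous and non-decreasing with $\tau(0)=0$.*

For regular systems, restricting (1) to reduced trajectories therefore restores linear termination, and it loses no velocity path and no outcome.

#### 3.3.3 Sharpness

**Proposition 2 (Limits of the Bounds (Appendix A)).**

1. *For each even $r\ge2$, there are frictionless systems with $a=b=1$ and arbitrarily small $\theta$ in which a reduced trajectory with $\|v(0)\|=1$ has working impulse at least $(6\theta)^{-r/2}$.*
2. *There is a system with three Coulomb contacts for which no constant $c$ allows every post-impact velocity to be reached within duration $c\|v(0)\|$.*

For the systems in part 1, Theorem 1 gives the upper bound $(40/\theta)^r$. The exponent of $1/\theta$ in (3) is thus optimal to within a factor of two. Part 2 shows that regularity cannot be omitted from Theorem 2.

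## 4 Discrete Impact Integration

We now turn to two computational tasks: sampling one outcome, and approximating the set of all outcomes.

### 4.1 Model Construction

Given a velocity $v$ and impulse caps $\bar\lambda_i\ge0$, a *step* is a solution of

$$
\begin{gathered}
v'=v+\sum_i\lambda_if_i,\qquad f_i\in F_i(v'),\qquad 0\le\lambda_i\le\bar\lambda_i,\\
n_i\cdot v'>0\ \Rightarrow\ \lambda_i=0,\qquad n_i\cdot v'<0\ \Rightarrow\ \lambda_i=\bar\lambda_i .
\end{gathered} \tag{5}
$$

For linearized friction, (5) is the LCP of Halm and Posa (2021) with its slack variables eliminated. Their simulator starts from $v_0$ and takes steps until the velocity is non-colliding. At each step, it draws the caps independently and uniformly from $[0,h]$. Let $Z$ be the number of steps taken.

### 4.2 Properties

Under pointedness, Halm and Posa bound the probability that $Z$ exceeds a linear threshold by more than $k$ steps by $e^{-k/(m+1)^2}$. Because $\Phi$ is convex, Lemma 1 also applies to the implicit step (5), and pointedness is no longer needed.

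**Theorem 3 (Discrete Termination (Appendix C.1)).** *For every system, (5) has a solution for all $v$ and all caps. However the solutions are selected, the following hold.*

1. *If all caps are at least $h>0$, then $Z\le1+\kappa\|v_0\|/h$.*
2. *If the caps are independent and uniform on $[0,h]$, and $c=m\kappa\|v_0\|/h$, then*

$$
\Pr(Z>k)\le\frac{c^k}{k!}\quad\text{for all }k\ge1,\qquad \mathbb E[Z]\le ec+3 .
$$

Factorial decay is the correct form of the tail. For one frictionless contact with a unit normal and approach speed $u\le h$, the probability is exactly $(u/h)^k/k!$. We do not claim that $\kappa$ improves on the earlier threshold when the cone is strongly pointed.

### 4.3 Post-Impact Set Approximation

Let $\mathcal V_S(v_0)$ be the set of non-colliding endpoints of trajectories from $v_0$ with duration in $[0,S]$. Let $\mathcal V(v_0)$ be the union of these sets over $S$. It contains every outcome obtained by stopping at the first non-colliding velocity. It also allows the process to continue from there as an impact without collision, which the continuous-time model of Halm and Posa permits.

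By Corollary 1, $\mathcal V_S(v_0)$ is non-empty when $S\ge\kappa\|v_0\|$. By Theorem 2, regular systems satisfy

$$
\mathcal V(v_0)=\mathcal V_S(v_0)\quad\text{whenever }S\ge\kappa^*\|v_0\|. \tag{6}
$$

The approximation theorem of Halm and Posa (2021) concerns the outcomes of the simulator at a fixed step size. It assumes pointedness and uniqueness of each step's result, and it does not say how to compute the required number and length of the samples. We use a different algorithm, which approximates the outcomes of the DI itself. It combines incremental proximal steps (Bertsekas 2011) with a fixed grid (Beyn and Rieger 2007).

For $h>0$, define

$$
\Pi_i(x)=\arg\min_y\Big(g_i(y)+\frac{\|y-x\|^2}{2h}\Big).
$$

This is the unique $y$ with $y\in x+hF_i(y)$, and it involves only one contact.

**Algorithm 1.** The inputs are $v_0$, a budget $S>0$, and an integer $N\ge1$.

1. Set $h=S/N$, $\varepsilon=4bS/\sqrt N$ and $\gamma=bh/\sqrt N$. Let $[x]$ be a nearest point to $x$ in the grid $v_0+(2\gamma/\sqrt d)\mathbb Z^d$, so that $\|[x]-x\|\le\gamma$.
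2. Set $X_0=\{v_0\}$. For $k=0,\dots,N-1$, set
$$
X_{k+1}=\big\{[\Pi_i(x)]:\ x\in X_k,\ 1\le i\le m,\ n_i\cdot x\le\varepsilon\|n_i\|\big\}.
$$
3. Return $Y_N=\{x\in X_0\cup\dots\cup X_N:\ n_i\cdot x\ge-\varepsilon\|n_i\|\text{ for all }i\}$.

**Theorem 4 (Set Approximation (Appendix C.2)).** *For every system, every $v_0$, and every $S>0$ with $S\ge\kappa\|v_0\|$, the following hold.*

1. *Algorithm 1 evaluates the maps $\Pi_i$ at most $mN(1+2\sqrt d\,N^{3/2})^d$ times.*
2. *Every point of $\mathcal V_S(v_0)$ lies within $\varepsilon=4bS/\sqrt N$ of $Y_N$.*
3. *The set $\mathcal V_S(v_0)$ is compact, and $Y_N$ converges to it in Hausdorff distance as $N\to\infty$.*

For regular systems, (6) makes this a statement about the entire set $\mathcal V(v_0)$. In fixed dimension, the number of evaluations is polynomial in $1/\varepsilon$. The returned points need not be exact outcomes, and part 3 gives no rate at which spurious points disappear.

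## 5 Conclusion

Jamming can stall a simultaneous inelastic impact only by diverting impulse to contacts at rest. The remaining impulse is linearly bounded for every geometry and all friction coefficients. As a result, sequential resolution converges and the LCP simulator terminates without a pointed friction cone. For regular systems, every outcome is reached in linear duration.

Several questions remain. We have not removed pointedness from the continuous-time results of Halm and Posa; the wedge example shows that the required impulse can diverge as the geometry approaches a jam. The best worst-case exponent of $1/\theta$ lies between $r/2$ and $r$ for even $r$, and we have not determined it. Restitution is also left for future work.

## Appendix A: Example Details

### A.1 Proof of Proposition 2, part 1

Spiraling through closely spaced lines is a familiar device for products of projections (see, e.g., Kopecká and Müller 2014). We nest $k=r/2$ such spirals.

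Let $p\ge4$ be even, let $\alpha=\pi/p$, and let $\Omega$ be the group of $2p$-th roots of unity. Note that $\mathrm i\in\Omega$. Choose unit vectors $u_1,\dots,u_k\in\mathbb R^k$ with $u_j\cdot u_{j+1}=1/4$ and all other distinct pairs orthogonal. They exist because the prescribed Gram matrix has all its eigenvalues at least $1/2$.

On $\mathbb C^k\cong\mathbb R^{2k}$, take a frictionless contact $(j,\omega)$ with normal $\omega u_j$ for each $j$ and each $\omega\in\Omega$. Then $a=b=1$, and the longest chain in $\mathcal L$ has $2k$ inclusions.

Here $\theta$ is the least nonzero distance from a normal to a member of $\mathcal L$. Each member has the form $\sum_jU_ju_j$, where $U_j$ is $\{0\}$, $\mathbb C$, or a line $\mathbb R\omega'$ with $\omega'\in\Omega$. The eigenvalue bound shows that the distance from $\omega u_j$ to this space is at least $\operatorname{dist}(\omega,U_j)/\sqrt2$. Comparing two adjacent normals gives an upper bound, so

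$$
\frac{\sin\alpha}{\sqrt2}\le\theta\le\sin\alpha .
$$

Write $z_j=u_j^{\mathsf T}v\in\mathbb C$. Contact $(j,\omega)$ has normal velocity $\operatorname{Re}(\bar\omega z_j)$. An impulse $\delta$ there adds $\delta\omega$ to $z_j$ and $\delta\omega/4$ to $z_{j\pm1}$. Let $\hat u_j$ be the component of $u_j$ orthogonal to $u_1,\dots,u_{j-1}$, and let $c_j=\|\hat u_j\|^2\in[1/2,1]$. Define

$$
L_0=0,\qquad L_j=\frac{\cot(\alpha/2)}{c_j}\Big(1+\frac{L_{j-1}}4\Big).
$$

*Claim.* Suppose that $z_1=\dots=z_{j-1}=0$ and $z_j=\rho\zeta$, with $\rho>0$ and $\zeta\in\Omega$. Then a trajectory of duration $L_j\rho$ reaches $z_1=\dots=z_j=0$. At almost every instant it loads a single contact, which is strictly approaching and has first index at most $j$.

We argue by induction on $j$. Put $\omega=\mathrm i\zeta e^{\mathrm i\alpha}$. Contact $(j,\omega)$ approaches with speed $\delta=\rho\sin\alpha$. Apply the impulse $\delta$ there. If $j>1$, this makes $z_{j-1}=\delta\omega/4$, and we use the claim for $j-1$ to restore $z_1=\dots=z_{j-1}=0$.

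This round has duration $(1+L_{j-1}/4)\delta$. Its net velocity change is orthogonal to $\mathbb Cu_1+\dots+\mathbb Cu_{j-1}$, and it differs from $\delta\omega u_j$ by an element of that space. The change therefore equals $\delta\omega\hat u_j$, and the approach speed of $(j,\omega)$ becomes $(1-c_j)\delta$.

Repeat the round with the remaining approach speed. After total duration $(1+L_{j-1}/4)\delta/c_j$, the lower coordinates are zero and

$$
z_j=\rho\zeta+\delta\omega=(\rho\cos\alpha)\,\zeta e^{\mathrm i\alpha}.
$$

This state again satisfies the hypothesis of the claim, so we may iterate, and $z_j\to0$. Since $\sum_{l\ge0}\sin\alpha\cos^l\alpha=\cot(\alpha/2)$, the total duration is $L_j\rho$. Each countable concatenation above is 1-Lipschitz and has finite duration, so it extends to a trajectory on a closed interval. This proves the claim.

Now start from $v(0)=\hat u_k/\|\hat u_k\|$, for which $z_k=\sqrt{c_k}$ and all other $z_j$ vanish. The resulting trajectory has $w=\|\dot v\|=1$ a.e., so it is reduced. Since $L_k\ge4\,(\cot(\alpha/2)/4)^k$, its duration is at least

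$$
\frac{L_k}{\sqrt2}\ge\Big(\frac{\cot(\alpha/2)}4\Big)^k\ge\Big(\frac1{4\sin\alpha}\Big)^k\ge(6\theta)^{-k}.
$$

Letting $p\to\infty$ makes $\theta$ arbitrarily small. ∎

### A.2 Proof of Proposition 2, part 2

Take two particles of unit mass with velocities $v^A,v^B\in\mathbb R^3$. Particle $A$ lies in a groove, whose walls are contacts 1 and 2, with unit normals $(\pm1,0,1)/\sqrt2$. Contact 3 is between the particles. Its normal velocity is the second component of $v^B-v^A$, and its tangential velocity consists of the other two components. All contacts have Coulomb friction with $\mu_i=1$.

A wall force $(x,y,z)$ with unit normal component satisfies $\pm x+z=\sqrt2$ and $x^2+y^2+z^2\le2$. It follows that

$$
y^2\le2\sqrt2\,z. \tag{7}
$$

For $\varphi\in(0,\pi/2)$, start from $v^A=0$ and $v^B=u=(\cos\varphi,-1,-\sin\varphi)$. Then $\|v(0)\|=\sqrt2$. While $v^A=0$ and $v^B$ is a positive multiple of $u$, a unit normal force at contact 3 applies $-u$ to $B$ and $u$ to $A$. The walls can cancel the force on $A$, because

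$$
-u=\Big(\frac1{2\sin\varphi},\,1,\,\sin\varphi\Big)+\Big(\cos\varphi+\frac1{2\sin\varphi}\Big)(-1,0,0),
$$

and the two terms lie in the friction cones of the two walls. After normalizing the total normal force, we obtain a trajectory that collides until it reaches $v=0$. So $0$ is a post-impact velocity.

Consider any trajectory from this initial state to $0$, and let $s_f$ be its duration. Contact 3 conserves $v^A+v^B$, so the walls must supply the total impulse $-u$. Write $(x_i,y_i,z_i)$ for the wall forces in a schedule. The Cauchy–Schwarz inequality and (7) give

$$
1=\Big(\int\sum_{i=1}^2\lambda_iy_i\,ds\Big)^2\le s_f\int\sum_{i=1}^2\lambda_iy_i^2\,ds\le2\sqrt2\,s_f\sin\varphi .
$$

The required duration is therefore unbounded as $\varphi\to0$. ∎

## Appendix B: Impact Model Proofs and Lemmas

### B.1 Proof of Lemma 1

By induction on $\ell(W)$, we construct for each $W\in\mathcal L$ a seminorm $\Phi_W$ with two properties:

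- $\Phi_W(v)\le K^{\ell(W)}\|P_Wv\|$ for all $v$;
- for each $v$, some $\xi\in\partial\Phi_W(v)$ satisfies (4) for all $i$ with $V_i\subseteq W$ and $n_i\cdot v\le0$, and all $f\in F_i(v)$.

The lemma is the case $W=\sum_iV_i$. For $W=\{0\}$, take $\Phi_W=0$.

**Definition of $\Phi_W$.** Let $W\ne\{0\}$, and put $A=K^{\ell(W)}/2$. For $U\in\mathcal L$ with $U\subsetneq W$, put $\epsilon_U=K^{\ell(U)}/A$. Since $\ell(U)<\ell(W)$ and $K\ge40$, we have $\epsilon_U\le2/K\le1/20$. Define

$$
\Phi_W(v)=\max_{U\in\mathcal L,\ U\subsetneq W}\Big(A(1+\epsilon_U^2)\,\|P_Wv-P_Uv\|+\Phi_U(v)\Big). \tag{8}
$$

This is a seminorm. By induction, $\Phi_U(v)\le A\epsilon_U\|P_Uv\|$. Each branch of (8) is therefore at most $A(1+\epsilon_U^2+\epsilon_U)\|P_Wv\|\le2A\|P_Wv\|$, which proves the first property.

We turn to the second property. If $P_Wv=0$, take $\xi=0$. Otherwise, replace $v$ by $P_Wv/\|P_Wv\|$. This does not change $\partial\Phi_W(v)$. For $V_i\subseteq W$, it also preserves $F_i(v)$, the sign of $n_i\cdot v$, and whether the contact is at rest. We may thus assume that $v\in W$ and $\|v\|=1$.

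Let $U$ attain the maximum in (8). Write $\epsilon=\epsilon_U$, $y=P_Uv$ and $x=v-y$.

**Step 1: the component in $U$ is small.** The branch $\{0\}$ gives $\Phi_W(v)\ge A$. Also, $\|x\|\le1-\|y\|^2/2$. Hence

$$
1\le\frac{\Phi_W(v)}A\le(1+\epsilon^2)\|x\|+\epsilon\|y\|\le1-\frac{\|y\|^2}2+\epsilon^2+\epsilon\|y\| .
$$

This forces $\|y\|\le(1+\sqrt3)\epsilon$. Consequently,

$$
\|y\|\le3\epsilon,\qquad \|x\|\ge\tfrac12,\qquad \Phi_W(v)\le A(1+4\epsilon^2). \tag{9}
$$

**Step 2: contacts outside $U$ are fast.** Suppose that $V_i\subseteq W$ and $V_i\not\subseteq U$. Put $U'=U+V_i$ and $z=P_{U'}x$. We claim that $\|z\|\ge K\epsilon/4$.

If $U'=W$, then $z=x$, and the claim follows from (9) and $K\epsilon\le2$.

Otherwise $U'$ is a competitor in (8), and $\epsilon'=\epsilon_{U'}$ satisfies $K\epsilon\le\epsilon'\le1$. Let $t=\|P_{U'}v\|^2=\|y\|^2+\|z\|^2$. By (9),

$$
(1+\epsilon'^2)(1-t)\le(1+\epsilon'^2)\sqrt{1-t}\le\frac{\Phi_W(v)}A\le1+4\epsilon^2 .
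$$

Thus $2t\ge\epsilon'^2-4\epsilon^2\ge(K^2-4)\epsilon^2$. Since $\|y\|^2\le9\epsilon^2$, we obtain $\|z\|^2\ge(K^2/2-11)\epsilon^2\ge K^2\epsilon^2/16$, as claimed.

Now $z\in U'\cap U^\perp$ and $P_iz=P_ix$. The definitions of $\theta$ and $K$, together with $a\le b$, give

$$
\|P_iv\|\ge\theta\|z\|-\|y\|\ge\frac{10\,b\,\epsilon}a-3\epsilon\ge\frac{7\,b\,\epsilon}a. \tag{10}
$$

In particular, contact $i$ is moving.

**Step 3: the subgradient.** Let $\xi_U\in\partial\Phi_U(v)$ be given by the induction hypothesis. The bound on $\Phi_U$ implies that $\|\xi_U\|\le A\epsilon$. Set

$$
\xi=A(1+\epsilon^2)\frac{x}{\|x\|}+\xi_U .
$$

This is a subgradient of a branch of (8) that is active at $v$, so $\xi\in\partial\Phi_W(v)$.

Let $V_i\subseteq W$, $n_i\cdot v\le0$ and $f\in F_i(v)$. If $V_i\subseteq U$, then $f\perp x$. Hence $\xi\cdot f=\xi_U\cdot f$, and (4) holds by induction.

If $V_i\not\subseteq U$, the contact is moving, and (2), (9) and (10) give

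$$
f\cdot x=f\cdot v-f\cdot y\le-7b\epsilon+3b\epsilon=-4b\epsilon .
$$

Since $(1+\epsilon^2)/\|x\|\ge1$, we conclude that

$$
\xi\cdot f\le-4bA\epsilon+bA\epsilon=-3bK^{\ell(U)}\le-b .
$$

This completes the induction. ∎

### B.2 Proof of Theorem 1

The functions $v$ and $\Phi\circ v$ are Lipschitz. By (F3) and Lemma 1, for a.e. $s$,

$$
\frac{d}{ds}\Phi(v(s))=\sum_i\lambda_i\,\xi\cdot f_i\le-b\,w(s).
$$

Since $0\le\Phi\le K^r\|\cdot\|$, integration gives $\int w\,ds\le\kappa\|v(0)\|$.

Next, write $\dot v=p+q$, where $p$ sums $\lambda_if_i$ over the moving contacts and $q$ sums it over the resting ones. Then $\|p\|\le bw$. Apply (F2) to each function $P_iv$. For a.e. $s$, every resting contact satisfies $P_i\dot v(s)=0$, and so $\dot v\perp q$. Therefore

$$
\|\dot v\|^2+\|q\|^2=\|\dot v-q\|^2=\|p\|^2\le b^2w^2\quad\text{a.e.} \tag{11}
$$

This gives $\|\dot v\|\le bw$. The length bound follows by integration, and a path of finite length converges. ∎

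### B.3 Proof of Corollary 1

Part 1 is immediate from Theorem 1.

For part 2, the inclusion $\dot v\in F_i(v)$ has solutions by (F1). During a stage, the loaded contact has $n_i\cdot v<0$, so $w=1$. Theorem 1 bounds the duration of every initial portion of the process by $\kappa\|v_0\|$. Hence every stage ends, and the durations of the stages have a sum $s^*\le\kappa\|v_0\|$.

The concatenation is $b$-Lipschitz, so it extends to a trajectory on $[0,s^*]$. Each stage with index $i$ ends with $n_i\cdot v\ge0$, and there are infinitely many such stages. By continuity, $n_i\cdot v(s^*)\ge0$ for all $i$.

For part 3, let $Q(v)$ be the convex hull of the sets $G_i$ over the contacts at rest at $v$. Then $Q(v)\subseteq D(v)$, and only finitely many sets $Q(v)$ occur. Under pointedness, none of them contains $0$. Under the weaker hypothesis, none with $v\in\mathcal C$ contains $0$. In either case, the relevant non-empty sets are compact and lie at distance at least some $c>0$ from the origin. By (11), $c(1-w)\le\|q\|\le bw$ a.e., and so $w\ge c/(b+c)$. ∎

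### B.4 Proof of Lemma 2

**Polyhedral systems.** The vector $q$ lies in the cone generated by the vertices of the $G_i$, $i\in R$. If $q\ne0$, Carathéodory's theorem gives $q=E\beta$, where $\beta\ge0$ and the columns of $E$ are linearly independent vertices. Then $\|\beta\|_1\le\sqrt d\,\|q\|/\sigma_{\min}(E)$. Since each $G_i$ is convex, grouping the columns by contact gives the required representation. We may take

$$
H=\max_E\frac{\sqrt d}{\sigma_{\min}(E)},
$$

where $E$ ranges over the finitely many matrices of linearly independent vertices.

**Noncritical systems.** There are finitely many sets $R$, so we may fix one. Let $I$ be the union of the supports of the self-stresses within $R$, and let $W=\sum_{i\in I}V_i$.

We first show that each $x\in W$ has a representation on $I$ with total weight at most $H_1\|x\|$. This is trivial if $I$ is empty. Otherwise, adding self-stresses and using the convexity of the $G_i$ shows that $I$ is itself a support. Noncriticality then gives

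$$
\sum_{i\in I}\beta_i\,(n_i-\mu_iT_i^{\mathsf T}u_i)=0,\qquad \beta_i>0,\quad u_i\in tB_i\subseteq\operatorname{int}B_i .
$$

The linear map $(\alpha_i,y_i)_{i\in I}\mapsto\sum_i(\alpha_in_i-\mu_iT_i^{\mathsf T}y_i)$ has range $W$, so it is open onto $W$. It sends $(\beta_i,\beta_iu_i)_{i\in I}$ to $0$. That point has a bounded neighborhood in which $\alpha_i>0$ and $y_i\in\alpha_iB_i$. Hence all sufficiently small $x\in W$ have representations of uniformly bounded weight, and scaling gives $H_1$.

If $I=R$, we are done. Otherwise, consider the compact set $\operatorname{co}\bigcup_{i\in R\setminus I}G_i$. It does not meet $W$: a common point could be cancelled by forces on $I$, giving a self-stress within $R$ that involves a contact outside $I$. Let $1/H_2>0$ be its distance from $W$.

Split the given representation as $q=q_1+q_2$, with $q_1$ supported on $I$ and $q_2$ on $R\setminus I$. The total weight of $q_2$ is at most

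$$
H_2\operatorname{dist}(q_2,W)=H_2\operatorname{dist}(q,W)\le H_2\|q\| .
$$

It follows that $\|q_1\|\le(1+bH_2)\|q\|$. Representing $q_1$ as in the first step gives the constant $H_2+H_1(1+bH_2)$. ∎

### B.5 Proof of Theorem 2

For a trajectory $v$ and a.e. $s$, define

$$
\rho(s)=\min\{\rho\in[0,1]:\ \dot v(s)\in\rho D(v(s))\}.
$$

The minimum exists because $D(v(s))$ is compact. Since $D$ is bounded and has closed graph, the set $\{(x,y):y\in[0,c]\,D(x)\}$ is closed for each $c\ge0$. Hence $\rho$ is measurable.

Fix a schedule, and write $\dot v=p+q$ as in Appendix B.2. By Lemma 2 and (11), $q$ can be represented on the resting contacts with total weight at most $Hbw$. These contacts have $n_i\cdot v=0$ and $F_i(v)=G_i$, so the new forces are admissible in (1). Keeping the forces in $p$, we obtain $\rho\le(1+bH)w$ a.e. Theorem 1 now gives

$$
\int\rho\,ds\le\kappa^*\|v(0)\| .
$$

A reduced trajectory has $\rho=1$ a.e., which proves part 1.

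For part 2, let $\tau(s)=\int_0^s\rho$. Since $\|\dot v\|\le b\rho$, we have $\|v(s)-v(s')\|\le b\,|\tau(s)-\tau(s')|$. Thus $v=\tilde v\circ\tau$ for a $b$-Lipschitz function $\tilde v$, which we extend continuously to $[0,\sup\tau]$.

Call $s$ *good* if $\tau'(s)=\rho(s)>0$ and $\dot v(s)\in\rho(s)D(v(s))$. The remaining points lie in the union of a null set and $\{\tau'=0\}$, so the Lipschitz map $\tau$ sends them to a null set. Almost every $t\in[0,\sup\tau]$ is therefore a point of differentiability of $\tilde v$ of the form $t=\tau(s)$ with $s$ good. At such a point, the chain rule gives

$$
\tilde v'(t)=\frac{\dot v(s)}{\rho(s)}\in D(\tilde v(t)).
$$

So $\tilde v$ is a trajectory. It is reduced because $\rho(s)$ is minimal. ∎

## Appendix C: Simulation Proofs

### C.1 Proof of Theorem 3

Let $\Lambda_i(x)$ be $\{\bar\lambda_i\}$, $[0,\bar\lambda_i]$ or $\{0\}$, according as $n_i\cdot x$ is negative, zero or positive. The map

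$$
x\mapsto v+\sum_i\{\lambda f:\ \lambda\in\Lambda_i(x),\ f\in F_i(x)\}
$$

is bounded, has closed graph, and has non-empty convex values. By (F1) it has a fixed point $v'$, which solves (5).

Consider any step, and take $\xi\in\partial\Phi(v')$ from Lemma 1. Every contact with $\lambda_i>0$ has $n_i\cdot v'\le0$. Hence

$$
\Phi(v)-\Phi(v')\ge\xi\cdot(v-v')=-\sum_i\lambda_i\,\xi\cdot f_i\ge b\sum_{i:\;P_iv'\ne0}\lambda_i .
$$

If $v'\in\mathcal C$, some contact has $n_i\cdot v'<0$. That contact is moving, and $\lambda_i=\bar\lambda_i$. So $\Phi$ decreases by at least $b\min_i\bar\lambda_i$.

Let $M_j$ be the smallest cap at step $j$; we may regard the whole sequence of caps as drawn in advance. If $Z>k$, the first $k$ steps all end in $\mathcal C$. Summing their decrements gives

$$
Z>k\quad\Longrightarrow\quad M_1+\dots+M_k\le\kappa\|v_0\| .
$$

This proves part 1.

In part 2, the $M_j$ are independent, with density $\frac mh(1-x/h)^{m-1}\le\frac mh$ on $[0,h]$. The simplex $\{x\in\mathbb R^k:x\ge0,\ \sum_jx_j\le\kappa\|v_0\|\}$ has volume $(\kappa\|v_0\|)^k/k!$. Hence $\Pr(Z>k)\le c^k/k!$. Finally, $c^k/k!\le e^{ec-k}$, so

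$$
\mathbb E[Z]=\sum_{k\ge0}\Pr(Z>k)\le\lceil ec\rceil+\sum_{j\ge0}e^{-j}\le ec+3 .
$$

∎

### C.2 Proof of Theorem 4

**Part 1.** Each iteration moves a point by at most $bh+\gamma\le2bh$. All points of all the sets $X_k$ therefore lie within $2bS$ of $v_0$. Each coordinate takes at most $1+2\sqrt d\,bS/\gamma=1+2\sqrt d\,N^{3/2}$ grid values. There are $N$ iterations, with at most $m$ evaluations per point.

**Part 2.** Let $v$ be a trajectory from $v_0$ on $[0,s_f]$, with $s_f\le S$ and $v(s_f)\notin\mathcal C$. Fix a schedule. For $k\le\lfloor s_f/h\rfloor$, we construct $x_k\in X_k$ such that

$$
e_k:=\|x_k-v(kh)\|\le2bh\sqrt k+k\gamma. \tag{12}
$$

The right side is at most $3bS/\sqrt N$, so (12) implies $e_k+bh\le\varepsilon$. Start with $x_0=v_0$.

Suppose that $x=x_k$ has been constructed and that $(k+1)h\le s_f$. Put $y=v((k+1)h)$, and let $\pi_i$ be the average of $\lambda_i$ over $[kh,(k+1)h]$. Thus $\sum_i\pi_i=1$. Recall that $-f_i\in\partial g_i(v)$, and that $g_i$ and $v$ are $b$-Lipschitz. Almost everywhere on this interval,

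$$
\frac d{ds}\|v-x\|^2\le2\sum_i\lambda_i\big(g_i(x)-g_i(v)\big)\le2\sum_i\lambda_i\big(g_i(x)-g_i(y)\big)+2b^2\big((k+1)h-s\big).
$$

Integration gives

$$
\|y-x\|^2\le e_k^2+2h\sum_i\pi_i\big(g_i(x)-g_i(y)\big)+b^2h^2. \tag{13}
$$

For $x^+=\Pi_i(x)$, we have $(x-x^+)/h\in\partial g_i(x^+)$. Therefore

$$
\begin{aligned}
\|x^+-y\|^2&\le\|x-y\|^2+2h\big(g_i(y)-g_i(x^+)\big)-\|x^+-x\|^2\\
&\le\|x-y\|^2+2h\big(g_i(y)-g_i(x)\big)+b^2h^2 ,
\end{aligned} \tag{14}
$$

where the second line uses $2hbt-t^2\le b^2h^2$ with $t=\|x^+-x\|$.

Average (14) with the weights $\pi_i$, and substitute (13). The terms involving $g_i$ cancel, leaving

$$
\sum_i\pi_i\|\Pi_i(x)-y\|^2\le e_k^2+2b^2h^2 .
$$

Choose $i$ with $\pi_i>0$ and $\|\Pi_i(x)-y\|^2\le e_k^2+2b^2h^2$. Since $\pi_i>0$, we have $n_i\cdot v(s)\le0$ for some $s$ in the interval. Hence $n_i\cdot x\le(e_k+bh)\|n_i\|\le\varepsilon\|n_i\|$, and so $x_{k+1}=[\Pi_i(x)]$ belongs to $X_{k+1}$. Moreover,

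$$
e_{k+1}\le\sqrt{(2bh\sqrt k+k\gamma)^2+4b^2h^2}+\gamma\le2bh\sqrt{k+1}+(k+1)\gamma .
$$

This proves (12).

For $k=\lfloor s_f/h\rfloor$, we obtain $\|x_k-v(s_f)\|\le e_k+bh\le\varepsilon$. Since $v(s_f)$ is non-colliding, $x_k\in Y_N$.

**Part 3.** We first show that if $y_N\in Y_N$ and $y_N\to y$ along a subsequence, then $y\in\mathcal V_S(v_0)$.

Each $y_N$ is the end of a chain $x_0,\dots,x_{k_N}$ generated by Algorithm 1. Let $v_N$ interpolate this chain linearly, with $v_N(kh)=x_k$, and let it be constant on $[k_Nh,S]$. These functions are $2b$-Lipschitz. By the Arzelà–Ascoli theorem, we may assume that $v_N\to v$ uniformly and that $k_Nh\to s_f\le S$. Then $v(0)=v_0$ and $v(s_f)=y$. Since $\varepsilon\to0$, we also have $y\notin\mathcal C$.

Fix $\delta>0$ and a point $s<s_f$ at which $v$ is differentiable. By upper semicontinuity, there is $\beta>0$ with the following property. Whenever $\|x-v(s)\|\le\beta$ and $n_i\cdot x\le\beta\|n_i\|$, we have $n_i\cdot v(s)\le0$, and $F_i(x)$ lies within $\delta$ of $F_i(v(s))$.

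Take $t>0$ small and then $N$ large. For every link of the chain that meets $[s,s+t]$, the point $x=\Pi_i(x_k)$ satisfies both conditions, since $\|x-x_k\|\le bh$ and $n_i\cdot x\le(\varepsilon+bh)\|n_i\|$. The slope of that link lies within $\gamma/h=b/\sqrt N$ of $F_i(x)$, and hence within $2\delta$ of $D(v(s))$. Because $D(v(s))$ is convex, the quotient $(v_N(s+t)-v_N(s))/t$ also lies within $2\delta$ of it.

Let $N\to\infty$, then $t\to0$, and then $\delta\to0$. This gives $\dot v(s)\in D(v(s))$. So $v$ is a trajectory on $[0,s_f]$, and $y\in\mathcal V_S(v_0)$.

By part 2, each point in the closure of $\mathcal V_S(v_0)$ is a limit of points $y_N\in Y_N$. The set $\mathcal V_S(v_0)$ is therefore closed. It is also bounded, and it is non-empty by Corollary 1. The sets $Y_N$ are uniformly bounded, so the property just proved implies

$$
\sup_{y\in Y_N}\operatorname{dist}\big(y,\mathcal V_S(v_0)\big)\to0 .
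$$

Together with part 2, this is convergence in Hausdorff distance. ∎
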